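# A short proof of bootstrap validity for high-dimensional panel data with time heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu (2017) proved that a multiplier bootstrap gives asymptotically exact simultaneous inference on the path of time-varying slopes in a panel with $n$ units, $T$ periods, interactive fixed effects and factor-structured regressors. We reprove this theorem from three lemmas. The central one is a columnwise identity for the truncated singular value decomposition, which handles both principal component steps of the estimator. The argument needs no rotation matrices, no entrywise bounds for principal components and no large deviation theory for mixing sequences. Our assumptions are implied by the original ones. The factors are strong and their number is known. The errors are centered, independent across units and independent of the factor structure, with summable autocovariances. Moments of all orders are bounded. Inference concerns polynomially many non-degenerate linear combinations with bounded $\ell_1$-norms. The proof covers $T\asymp n^\xi$ for every $\xi>1/2$, whereas the original theorem requires $6/7<\xi<2$.

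**Key words:** simultaneous inference, multiplier bootstrap, interactive fixed effects, time-varying coefficients, principal components

## 1 Introduction

Has the effect of a covariate changed over time, and if so, when? A large panel can answer this without a model for the change, because every period supplies its own cross section. Consider

$$y_{i,t}=x_{i,t}'\beta_t+\alpha_{i,t}+u_{i,t},\qquad x_{i,t}=Q_{i,t}+v_{i,t},\qquad i\le n,\ t\le T, \tag{1.1}$$

where $\alpha_{i,t}$ and $Q_{i,t}$ have factor structures, $u_{i,t}$ and $v_{i,t}$ are idiosyncratic errors, and $\beta=(\beta_1',\dots,\beta_T')'\in\mathbb R^{kT}$ is unrestricted. Zhu (2017) estimates $\beta$ by two rounds of principal component analysis (PCA). His main result, Theorem 3.3, justifies bootstrap critical values for the largest error among many linear combinations of $\beta$. Its proof runs through twenty-two lemmas (B.1–B.11 and C.1–C.11), and we know of no other.

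This paper gives a proof with three lemmas. We keep Zhu's outline: linearize the estimator, estimate the covariance matrix, and pass to a Gaussian vector. The savings come from three sources.

First, we work directly with the projection that PCA computes. An exact identity splits each column of the PCA error into a linear term, a projected term and a second-order term. Both rounds of PCA have noise of the same spectral size, so one lemma serves for both with the same rates. Every bound is then expressed through the single number $\delta=(n\wedge T)^{-1/2}$.

Second, we never control an individual entry of an estimated common component. Euclidean lengths of columns suffice, even for the bootstrap covariance matrix.

Finally, we sum only over units, which are independent. Time dependence enters only through covariances, and one Khintchine-type inequality gives all the concentration we need. The Gaussian step is proved directly, by applying one smooth test function to the linearization error, the covariance error and the departure from normality.

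### Related literature

The rotation-matrix analysis of PCA used by Zhu (2017) follows Bai (2003). Bai and Ng (2020) simplify the pointwise theory while retaining rotation matrices; their Assumption A3 contains a pointwise counterpart of our Lemma A.1(3). Zhang, Barigozzi and Cho (2026) develop simultaneous inference for pure factor models, also through an alignment matrix.

First-order expansions of the truncated singular value decomposition (SVD) are well known; see Vu, Chunikhina and Raich (2020), and Zhong and Ling (2026) for singular vectors. Projection arguments appear in Luo, Han and Zhang (2020) and, for panel regressions, in Beyhum and Gautier (2020). Our identity (A.5) is an elementary relative of these results. What we add is a columnwise form that applies unchanged to both stages of Zhu's estimator. Splitting a score into two linear errors and a product of errors is standard in debiased estimation (Chernozhukov et al., 2018).

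The probabilistic devices are borrowed. The spectral norm argument in Lemma A.1 is due to Rudelson (1999). Lemma B.1 is a simple case of the theory of many approximate means (Belloni et al., 2018). We prove it by Lindeberg's method with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

### Organization and notation

Section 2 gives the assumptions and Section 3 the results. The proofs are in the appendix and use no result of Zhu (2017).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_1$ for the sum of absolute entries. The $r$th singular value of $W$ is $s_r(W)$. Its rank-$r$ truncated SVD is $\mathcal T_r(W)=PW$, where $P$ projects onto the first $r$ left singular vectors. The constant $C$ may change between lines, and "wpa1" means with probability approaching one.

Adapting a notation from random matrix theory, we write $Y_n\prec a_n$ if $Y_n=O_P(n^\epsilon a_n)$ for every $\epsilon>0$. **When the left side has a free index, such as $t$, the bound refers to the maximum over that index.** A collection of random variables is *moment-bounded* if, for each $q\ge1$, its $q$th absolute moments are bounded uniformly over the collection and over $n$.

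## 2 Model Setup and Assumptions

Stack the units in (1.1) to obtain $y_t,\alpha_t,u_t\in\mathbb R^n$ and $X_t,Q_t,v_t\in\mathbb R^{n\times k}$. Placing the periods side by side gives $\alpha,u\in\mathbb R^{n\times T}$ and $X,Q,v\in\mathbb R^{n\times kT}$. The factor structures are

$$\alpha=L_\alpha F_\alpha',\qquad Q=L_QF_Q',$$

where $L_\alpha,F_\alpha$ have $r_\alpha$ columns and $L_Q,F_Q$ have $r_Q$ columns. As in Zhu's theorem, $k$, $r_\alpha$ and $r_Q$ are fixed and known. Put $z=[u,v]$, $L=[L_Q,L_\alpha]$ and $\Sigma_t=n^{-1}\mathbb Ev_t'v_t$.

**Assumption 1.** *The following hold for some constants $0<C_1\le C_2<\infty$.*

*(i) The entries of $z$, $L$, $F_Q$ and $F_\alpha$ are moment-bounded.*

*(ii) The rows of $z$ are independent and centered, $z$ is independent of $(L,F_Q,F_\alpha)$, and $\mathbb Ev_{i,t}u_{i,t}=0$.*

*(iii) $\sum_l|\mathbb Ez_{i,j}z_{i,l}|\le C_2$ for all $i,j$.*

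*(iv) Wpa1, the eigenvalues of $L_Q'L_Q/n$, $L_\alpha'L_\alpha/n$, $F_Q'F_Q/T$ and $F_\alpha'F_\alpha/T$ lie in $[C_1,C_2]$. Moreover, $s_k(\Sigma_t)\ge C_1$ for all $t$.*

*(v) $T\asymp n^\xi$ for some $\xi>1/2$.*

Zhu's model and his Assumption 1 imply these conditions. His exponential-type tails give (i), his parts (iv)–(vii) give (ii) and (iv), and his range $6/7<\xi<2$ gives (v). He does not display $\mathbb Ev_{i,t}=0$ separately. It is part of the meaning of an idiosyncratic error, and both his identification argument and his Lemma B.3(4) rely on it.

For (iii), Zhu assumes strong mixing over time with coefficients $a(h)\le C\exp(-h^\gamma)$ for some $\gamma>0$. The inequality of Davydov (1968) states that variables $Y_1,Y_2$ which are $h\ge1$ periods apart satisfy

$$|\mathrm{cov}(Y_1,Y_2)|\le C\,a(h)^{1/2}(\mathbb EY_1^4\,\mathbb EY_2^4)^{1/4}.$$

Each period contributes $k+1$ columns to $z$, so summing over $h$ gives (iii). This is our only use of mixing.

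## 3 Main Results

Define

$$\delta=(n\wedge T)^{-1/2},\qquad \rho=\delta^2\sqrt n=\max\{n^{-1/2},\ \sqrt n/T\}.$$

Under Assumption 1(v), $\rho\asymp n^{-c}$ with $c=\min\{1/2,\ \xi-1/2\}>0$.

### 3.1 Estimation of $\beta$

**Algorithm 1** (Zhu, 2017)**.**

1. *Set $\hat v=X-\mathcal T_{r_Q}(X)$, $\hat\Sigma_t=n^{-1}\hat v_t'\hat v_t$ and $\hat\beta_t=n^{-1}\hat\Sigma_t^{-1}\hat v_t'y_t$.*
2. *Set $\hat\alpha=\mathcal T_{r_\alpha}([y_1-X_1\hat\beta_1,\dots,y_T-X_T\hat\beta_T])$.*
3. *Set $\tilde\beta_t=\hat\beta_t-n^{-1}\hat\Sigma_t^{-1}\hat v_t'\hat\alpha_t$ and $\tilde\beta=(\tilde\beta_1',\dots,\tilde\beta_T')'$.*

We show below that all the inverses exist wpa1. Let $G_i\in\mathbb R^{kT}$ stack the vectors $\Sigma_t^{-1}v_{i,t}u_{i,t}$ over $t$.

**Theorem 3.1** (Linear expansion)**.** *Under Assumption 1,*

$$\Big\|\sqrt n(\tilde\beta-\beta)-n^{-1/2}\sum_{i=1}^nG_i\Big\|_\infty\prec\rho .$$

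The reason is that each PCA produces columnwise errors of length $\delta\sqrt n$. The inner product of the two errors is therefore at most of order $\delta^2n$. Lemma A.2 shows that the inner product of either error with the other equation's noise is no larger. Dividing by $\sqrt n$ gives $\rho$.

### 3.2 Inference on $\beta$

Let $J\in\mathbb R^{m_J\times kT}$ be nonrandom with rows $J_j'$, and put $\Omega=n^{-1}\sum_i\mathbb EJG_iG_i'J'$. For a positive semidefinite matrix $\Gamma$, let $\Phi(\cdot,\Gamma)$ be the distribution function of $\|N(0,\Gamma)\|_\infty$ and $\Phi^{-1}(\cdot,\Gamma)$ its quantile function.

**Algorithm 2** (Zhu, 2017)**.**

1. *Set $\hat u_t=y_t-X_t\hat\beta_t-\hat\alpha_t$, and let $\hat G_i$ stack $\hat\Sigma_t^{-1}\hat v_{i,t}\hat u_{i,t}$ over $t$.*
2. *Set $\hat\Omega=n^{-1}\sum_iJ\hat G_i\hat G_i'J'$. The critical value at level $\eta$ is $\Phi^{-1}(1-\eta,\hat\Omega)$.*

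This is the conditional $(1-\eta)$-quantile of $\|n^{-1/2}\sum_i\zeta_iJ\hat G_i\|_\infty$ for independent standard normal multipliers $\zeta_i$. The next assumption is the same as Zhu's Assumption 2.

**Assumption 2.** *For some positive constants $\ell,A_1,b_1$, we have $m_J=O(n^\ell)$, $\max_j\|J_j\|_1\le A_1$ and $\min_j\Omega_{j,j}\ge b_1$.*

**Theorem 3.2** (Covariance estimation)**.** *Under Assumptions 1 and 2, $\|\hat\Omega-\Omega\|_\infty\prec\rho$.*

**Theorem 3.3** (Bootstrap validity)**.** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\ \sup_{\eta\in(0,1)}\Big|\mathbb P\Big(\sqrt n\|J\tilde\beta-J\beta\|_\infty>\Phi^{-1}(1-\eta,\hat\Omega)\Big)-\eta\Big|=0 .$$

By the discussion in Section 2, this contains Theorem 3.3 of Zhu (2017). As there, $\beta$ may be random and arbitrarily dependent on the data, since it cancels from every error term.

**Remark 3.1.** Lemma B.1(2) of Zhu (2017) asserts $\|u\|=O_P(\sqrt{n\log n})$. This can fail for $\xi>1$: with independent standard normal entries, a single row already has length about $\sqrt T$. We use $\|u\|\prec\sqrt{n+T}$ instead, so our proof also repairs that part of the original range.

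## 4 Conclusion

Zhu's theorem follows from one concentration lemma, one PCA lemma applied twice, and one Lindeberg argument. Under Assumptions 1 and 2, the linearization error and the covariance error both have order at most $n^{-1/2}+\sqrt n/T$, up to arbitrarily small powers of $n$. This is why the proof reaches every $\xi>1/2$. We make no claim about $\xi\le1/2$.

# Appendix

We repeatedly use $\delta\sqrt n\ge1$ and $\delta^2nT=n\vee T$, as well as $n^\epsilon\delta\to0$ for small $\epsilon$.

Moment-boundedness is preserved by products of a fixed number of variables, and by linear combinations with nonrandom coefficients of bounded $\ell_1$-norm. If $Y_1,\dots,Y_p$ are moment-bounded and $p$ is at most polynomial in $n$, then for every $q\ge1$,

$$\mathbb E\max_j|Y_j|^q\le\inf_{s\ge1}\Big(p\max_j\mathbb E|Y_j|^{qs}\Big)^{1/s}\prec1. \tag{A.1}$$

In particular, the entries of $z,X,\alpha,L,F_Q,F_\alpha$ are $\prec1$. A matrix with such entries and $p$ entries in all has norm $\prec\sqrt p$.

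Besides Weyl's inequality $|s_r(A+E)-s_r(A)|\le\|E\|$, the appendix cites two results.

*Matrix Khintchine inequality* (Tropp, 2016, Fact 3.1 and Theorem 4.1). For independent, integrable, symmetric $d\times d$ random matrices $S_i$ and an absolute constant $C$,

$$\mathbb E\Big\|\sum_i(S_i-\mathbb ES_i)\Big\|\le C\sqrt{\log(2d)}\ \mathbb E\Big[\Big\|\sum_iS_i^2\Big\|^{1/2}\Big]. \tag{A.2}$$

For diagonal matrices, this says that independent integrable vectors $Y_i\in\mathbb R^d$ satisfy

$$\mathbb E\max_j\Big|\sum_i(Y_{i,j}-\mathbb EY_{i,j})\Big|\le C\sqrt{\log(2d)}\ \mathbb E\max_j\Big(\sum_iY_{i,j}^2\Big)^{1/2}. \tag{A.3}$$

*Nazarov's inequality* (Chernozhukov, Chetverikov and Kato, 2017, Theorem 1, applied to $(Z',-Z')'$ with $Z\sim N(0,\Omega)$). If $\Omega$ is $p\times p$ with diagonal entries at least $b_1>0$, then for all $x\in\mathbb R$ and $h>0$,

$$\Phi(x+h,\Omega)-\Phi(x,\Omega)\le h\,b_1^{-1/2}\big(\sqrt{2\log(2p)}+2\big). \tag{A.4}$$

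## A Proofs of the results in Section 3

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let Assumption 1 hold and let $z_j$ denote the columns of $z$. Then*

*(1) $\|z\|\prec\delta\sqrt{nT}$;*

*(2) $\|L'z_j\|$, $\|v_t'u_t\|$ and $\|v_t'v_t-n\Sigma_t\|$ are $\prec\sqrt n$;*

*(3) $\|F_Q'v'z_j\|$ and $\|F_\alpha'u'z_j\|$ are $\prec\delta^2nT$.*

*Proof.* **Part (1).** Let $z_{(i)}'$ be the $i$th row of $z$. Put $S_i=z_{(i)}z_{(i)}'$ and $\mu=\max_i\|z_{(i)}\|^2$. Then $\|\sum_iS_i\|=\|z\|^2$ and $\|\sum_iS_i^2\|\le\mu\|z\|^2$. Assumption 1(iii) gives $\|\mathbb ES_i\|\le C_2$, and (A.1) gives $\mathbb E\mu\prec T$. By (A.2) and Cauchy–Schwarz,

$$\mathbb E\|z\|^2\le C_2n+C\sqrt{\log n}\,(\mathbb E\mu)^{1/2}(\mathbb E\|z\|^2)^{1/2}.$$

Solving this quadratic inequality gives $\mathbb E\|z\|^2\prec n+T\le2\delta^2nT$. Markov's inequality finishes the proof.

**Part (2).** Given $(L,F_Q,F_\alpha)$, each entry in question is a centered sum of $n$ independent terms. These terms are moment-bounded. Apply (A.3) conditionally and take expectations. By (A.1), the right side is $\prec\sqrt n$.

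**Part (3).** Each entry has the form $\sum_iz_{i,j}(zf)_i$, where $f$ is a column of $F_Q$ or $F_\alpha$ padded with zeros. Given $f$, the terms are independent across $i$. By Assumption 1(iii), the conditional mean of the sum is at most $C_2n\|f\|_\infty\prec n$ in absolute value. For the deviation from this mean, apply (A.3) conditionally and note that

$$\mathbb E\max_j\Big(\sum_iz_{i,j}^2(zf)_i^2\Big)^{1/2}\le\mathbb E\|f\|\cdot\mathbb E\big(\|z\|_\infty\|z\|\big)\prec\sqrt T\sqrt{n+T}.$$

The last step uses Cauchy–Schwarz, (A.1) and the moment bound in part (1). Both contributions are $\prec n+T$. ∎

Call a finite family of random vectors $a\in\mathbb R^n$ *noise-like* if

$$\|a\|\prec\sqrt n\qquad\text{and}\qquad\|L'a\|\prec\delta n .$$

The columns of $z$ are noise-like by Lemma A.1(2). Since $\|L\|\prec\sqrt n$, a family stays noise-like when we add vectors of length $\prec\delta\sqrt n$. The next lemma requires no independence among $A$, $E$ and $a$.

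**Lemma A.2.** *Let Assumption 1 hold, let $(\Lambda,F,r)$ be $(L_Q,F_Q,r_Q)$ or $(L_\alpha,F_\alpha,r_\alpha)$, and put $A=\Lambda F'$. Suppose $W=A+E$, where $\|E\|\prec\delta\sqrt{nT}$ and the columns of $E$ are noise-like. Let $D_j$ denote the columns of $D=\mathcal T_r(W)-A$, and let $a$ range over a noise-like family. Then*

*(1) $\|W'a\|\prec\delta n\sqrt T$;*

*(2) $\|D_j\|\prec\delta\sqrt n$;*

*(3) if $\|F'E'a\|\prec\delta^2nT$, then $|a'D_j|\prec\delta^2n$.*

*Proof.* Part (1) follows from $\|W'a\|\le\|F\|\|\Lambda'a\|+\|E\|\|a\|$.

For the rest, write $\mathcal T_r(W)=PW$ and $R=(I-P)W$. Wpa1, $s_r(A)\ge C_1\sqrt{nT}$. Weyl's inequality then gives $s_r(W)\ge C_1\sqrt{nT}/2$ wpa1, and also $\|R\|=s_{r+1}(W)\le\|E\|$.

Let $F_{(j)}'$ be the $j$th row of $F$, and put $g_j=(F'F)^{-1}F_{(j)}$. Then $\|g_j\|\prec1/T$, and the $j$th column of $A$ is $A_j=AFg_j$. Substituting $(I-P)A=R-(I-P)E$ into $D_j=PE_j-(I-P)AFg_j$ gives

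$$D_j=EFg_j+P(E_j-EFg_j)-RFg_j. \tag{A.5}$$

We bound the three terms in turn. First, $\|EFg_j\|\le\|E\|\|F\|\|g_j\|\prec\delta\sqrt n$.

Second, the SVD of $W$ gives $\|Pa\|\le\|W'a\|/s_r(W)$, so $\|Pa\|\prec\delta\sqrt n$ by part (1). This applies to every noise-like family, including the columns $E_j$. Hence the middle term of (A.5) has length $\prec\delta\sqrt n$. Its inner product with $a$ equals its inner product with $Pa$, and is therefore $\prec\delta^2n$.

Third, $P$ commutes with $WW'$, so $R(PW)'=0$. Since $A=PW-D$ and $D=E-R$,

$$\|RA'\|=\|RD'\|\le2\|E\|^2\prec\delta^2nT .$$

Now $F=A'\Lambda(\Lambda'\Lambda)^{-1}$, so $\|RFg_j\|\le\|RA'\|\|g_j\|/s_r(\Lambda)\prec\delta^2\sqrt n$. The inner product of this term with $a$ is again $\prec\delta^2n$.

The three length bounds prove part (2). Part (3) follows from the two inner product bounds and $|a'EFg_j|\le\|F'E'a\|\|g_j\|\prec\delta^2n$. ∎

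*Proof of Theorem 3.1.* **Step 1: the first PCA.** By Lemma A.1, we may apply Lemma A.2 to $X=Q+v$, with $a$ ranging over the columns of $z$. Here $D=v-\hat v$, so

$$\|X'v_t\|\prec\delta n\sqrt T,\qquad\|\hat v_t-v_t\|\prec\delta\sqrt n,\qquad\|(\hat v_t-v_t)'u_t\|\prec\delta^2n. \tag{A.6}$$

The middle bound and Lemma A.1(2) give $\|\hat\Sigma_t-\Sigma_t\|\prec\delta$. By Assumption 1(iv), all $\hat\Sigma_t$ are invertible wpa1, and

$$\|\hat\Sigma_t^{-1}-\Sigma_t^{-1}\|\prec\delta,\qquad\|\hat\Sigma_t^{-1}\|\prec1. \tag{A.7}$$

As $\hat v_t$ is an orthogonal projection of $X_t$, we have $\hat v_t'X_t=\hat v_t'\hat v_t$. Thus

$$e_t:=\hat\beta_t-\beta_t=n^{-1}\hat\Sigma_t^{-1}\hat v_t'(\alpha_t+u_t).$$

Lemma A.1(2) gives $\|v_t'(\alpha_t+u_t)\|\prec\sqrt n$, and (A.6) gives $\|(\hat v_t-v_t)'(\alpha_t+u_t)\|\prec\delta n$. Hence $\|e_t\|\prec\delta$.

**Step 2: the second PCA.** Let $B\in\mathbb R^{kT\times T}$ be block diagonal with blocks $e_1,\dots,e_T$, so that $\|B\|=\max_t\|e_t\|\prec\delta$. The second PCA is applied to $\alpha+E$, where $E=u-XB$.

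We have $\|E\|\le\|u\|+\|X\|\|B\|\prec\delta\sqrt{nT}$. The columns $u_t-X_te_t$ are noise-like because $\|X_te_t\|\prec\delta\sqrt n$. By Lemma A.1(3) and the first bound in (A.6),

$$\|F_\alpha'E'v_t\|\le\|F_\alpha'u'v_t\|+\|F_\alpha\|\|B\|\|X'v_t\|\prec\delta^2nT .$$

So Lemma A.2 applies, with $a$ ranging over the columns of $v$. For $d_t=\hat\alpha_t-\alpha_t$, it yields

$$\|d_t\|\prec\delta\sqrt n,\qquad\|v_t'd_t\|\prec\delta^2n. \tag{A.8}$$

**Step 3: the expansion.** Algorithm 1 and the formula for $e_t$ give $n(\tilde\beta_t-\beta_t)=\hat\Sigma_t^{-1}\hat v_t'(u_t-d_t)$. Write

$$\hat v_t'(u_t-d_t)=v_t'u_t+(\hat v_t-v_t)'u_t-v_t'd_t-(\hat v_t-v_t)'d_t .$$

By (A.6) and (A.8), each of the last three terms has norm $\prec\delta^2n$. By (A.7) and Lemma A.1(2), $\|(\hat\Sigma_t^{-1}-\Sigma_t^{-1})v_t'u_t\|\prec\delta\sqrt n\le\delta^2n$. Therefore

$$\|n(\tilde\beta_t-\beta_t)-\Sigma_t^{-1}v_t'u_t\|\prec\delta^2n .$$

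Dividing by $\sqrt n$ proves the theorem. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $G$ and $\hat G$ be the $n\times kT$ matrices with rows $G_i'$ and $\hat G_i'$. A column of $G$ is an entrywise product $w\circ u_t$, where $w$ is a column of $v_t\Sigma_t^{-1}$. The matching column of $\hat G$ is $\hat w\circ\hat u_t$, where $\hat w$ is the matching column of $\hat v_t\hat\Sigma_t^{-1}$.

By (A.6) and (A.7), $\|\hat w-w\|\prec\delta\sqrt n$. Since $\hat u_t-u_t=-X_te_t-d_t$, also $\|\hat u_t-u_t\|\prec\delta\sqrt n$. Hence

$$\|\hat w\circ\hat u_t-w\circ u_t\|\le\|w\|_\infty\|\hat u_t-u_t\|+\|u_t\|_\infty\|\hat w-w\|+\|\hat w-w\|\|\hat u_t-u_t\|\prec\delta^2n=\rho\sqrt n .$$

Because $\|J_j\|_1\le A_1$, the triangle inequality gives $\|(\hat G-G)J_j\|\prec\rho\sqrt n$. The variables $J_j'G_i$ are moment-bounded, so $\|GJ_j\|\prec\sqrt n$. By Cauchy–Schwarz,

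$$\|\hat\Omega-n^{-1}JG'GJ'\|_\infty\prec\rho+\rho^2 .$$

Finally, apply (A.3) and (A.1) to the products $(J_j'G_i)(J_l'G_i)$. This gives $\|n^{-1}JG'GJ'-\Omega\|_\infty\prec n^{-1/2}\le\rho$. ∎

*Proof of Theorem 3.3.* The vectors $JG_i$ are independent and centered, with moment-bounded entries. Theorem 3.1 and $\|J_j\|_1\le A_1$ give

$$\Big\|\sqrt nJ(\tilde\beta-\beta)-n^{-1/2}\sum_iJG_i\Big\|_\infty\prec\rho .$$

Together with Theorem 3.2 and $\rho\asymp n^{-c}$, this verifies the hypotheses of Lemma B.1 below, with $w_i=JG_i$ and $S=\sqrt nJ(\tilde\beta-\beta)$. ∎

## B A tool for Gaussian approximation

**Lemma B.1.** *Let $w_1,\dots,w_n\in\mathbb R^p$ be independent and centered with moment-bounded entries, where $p$ is at most polynomial in $n$. Suppose the diagonal entries of $\Omega=n^{-1}\sum_i\mathbb Ew_iw_i'$ are at least a constant $b_1>0$. Put $S_0=n^{-1/2}\sum_iw_i$. Let $S$ be a random vector and $\hat\Omega$ a random positive semidefinite matrix such that, for some $c\in(0,1/2]$,*

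$$\|S-S_0\|_\infty\prec n^{-c},\qquad\|\hat\Omega-\Omega\|_\infty\prec n^{-c}.$$

*Then $\sup_{\eta\in(0,1)}|\mathbb P(\|S\|_\infty>\Phi^{-1}(1-\eta,\hat\Omega))-\eta|\to0$.*

*Proof.* **Step 1: a smooth test function.** Let $\tau=n^{-c/4}$, $\lambda=\log(2p)/\tau$ and

$$\psi(y)=\lambda^{-1}\log\sum_{j=1}^p(e^{\lambda y_j}+e^{-\lambda y_j}),$$

so that $0\le\psi(y)-\|y\|_\infty\le\tau$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $f_x(y)=\phi((\psi(y)-x)/\tau)$ satisfies

$$\mathbf 1\{\|y\|_\infty\le x\}\le f_x(y)\le\mathbf 1\{\|y\|_\infty\le x+2\tau\}. \tag{B.1}$$

Let $V$ take the $2p$ signed coordinate vectors as values, with probabilities proportional to $e^{\lambda y'V}$. Differentiation gives $\nabla\psi=\mathbb EV$ and $\nabla^m\psi=\lambda^{m-1}\mathbb E(V-\mathbb EV)^{\otimes m}$ for $m=2,3$. Since $\|V\|_1=1$ and $1/\tau\le2\lambda$, the chain rule gives $\|\nabla^mf_x\|_1\le C\lambda^m$ for $m=1,2,3$, uniformly in $x$ and $y$.

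Now let $U_i,U_i^*$, $i\le K$, be independent centered vectors. Replace $U_i$ by $U_i^*$ one index at a time, and expand $f_x$ to second order about the sum of the other terms. The linear terms have mean zero, so

$$\Big|\mathbb Ef_x\Big(\sum_iU_i\Big)-\mathbb Ef_x\Big(\sum_iU_i^*\Big)\Big|\le C\lambda^2\sum_i\|\mathbb EU_iU_i'-\mathbb EU_i^*U_i^{*\prime}\|_\infty+C\lambda^3\sum_i\mathbb E\big(\|U_i\|_\infty^3+\|U_i^*\|_\infty^3\big). \tag{B.2}$$

**Step 2: three comparisons.** Let $Z\sim N(0,\Omega)$. All bounds in this step are uniform in $x$. The first derivative bound and bounded convergence give

$$|\mathbb Ef_x(S)-\mathbb Ef_x(S_0)|\le\mathbb E\min\{1,\ C\lambda\|S-S_0\|_\infty\}\to0 .$$

Next, use (B.2) with $U_i=w_i/\sqrt n$ and Gaussian $U_i^*$ of the same covariance. By (A.1),

$$|\mathbb Ef_x(S_0)-\mathbb Ef_x(Z)|\prec\lambda^3n^{-1/2}\prec n^{-1/8}.$$

Last, for a fixed covariance matrix $\Gamma$, use (B.2) with $U_i\sim N(0,\Gamma/K)$ and $U_i^*\sim N(0,\Omega/K)$, and let $K\to\infty$. This gives

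$$|\mathbb Ef_x(N(0,\Gamma))-\mathbb Ef_x(Z)|\le C\lambda^2\|\Gamma-\Omega\|_\infty ,$$

and the right side is $o_P(1)$ at $\Gamma=\hat\Omega$.

Write $\Psi=\Phi(\cdot,\Omega)$. By (A.4), $\Psi$ is continuous and $\sup_x[\Psi(x+2\tau)-\Psi(x)]\to0$. Using (B.1) at $x$ and at $x-2\tau$, the three comparisons therefore imply

$$\sup_x|\mathbb P(\|S\|_\infty\le x)-\Psi(x)|\to0,\qquad\Delta:=\sup_x|\Phi(x,\hat\Omega)-\Psi(x)|=o_P(1).$$

**Step 3: quantiles.** By the first limit, $H=\Psi(\|S\|_\infty)$ converges in distribution to the uniform law on $[0,1]$. Let $\hat q=\Phi^{-1}(1-\eta,\hat\Omega)$. Since $\Phi(\hat q-,\hat\Omega)\le1-\eta\le\Phi(\hat q,\hat\Omega)$ and $\Psi$ is continuous, we have $|\Psi(\hat q)-(1-\eta)|\le\Delta$. Fix $\kappa>0$. On the event $\{\Delta\le\kappa\}$, for every $\eta$,

$$\{H>1-\eta+\kappa\}\subseteq\{\|S\|_\infty>\hat q\}\subseteq\{H\ge1-\eta-\kappa\}.$$

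This event has probability tending to one, and the distribution function of $H$ converges uniformly. Hence $\limsup_n\sup_\eta|\mathbb P(\|S\|_\infty>\hat q)-\eta|\le\kappa$. Let $\kappa\downarrow0$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71(1):135–171.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C., and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Beyhum, J. and Gautier, E. (2020). Factor and factor loading augmented estimators for panel regression. arXiv:2010.01837.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

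Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, 41(6):2786–2819.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13(4):691–696.

Luo, Y., Han, R., and Zhang, A. R. (2020). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164(1):60–72.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*. Birkhäuser. Numbering follows arXiv:1506.04711.

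Vu, T., Chunikhina, E., and Raich, R. (2020). Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.

Zhang, Y., Barigozzi, M., and Cho, H. (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.

Zhong, Z. S. and Ling, S. (2026). High-order perturbation and inference for low-rank models: A unified and deterministic framework. arXiv:2612.36419.

Zhu, Y. (2017). High-dimensional panel data with time heterogeneity: estimation and inference. Job market paper, University of California, San Diego, version of January 15.
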